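# Sharp Small-noise Bounds on Minimally Invasive Reach-avoid Controllers for Fully Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how little a nominal controller must be changed to meet a probabilistic reach-avoid specification as the noise intensity $\sigma$ tends to zero. The change is measured in $L^2$ over the safe set, as in the synthesis problem of Xue (arXiv:2302.14565). We consider smooth, fully actuated systems with unconstrained inputs and noise entering through the inputs. We assume that the required probability is bounded away from one outside the target, and that the nominal drift carries a positive flux $\Phi$ out of the safe set.

We begin with planar systems and prove that the least modification has order $\sigma\sqrt{\log(1/\sigma)}$. Under a finiteness condition on the recurrence of the nominal flow, it equals $(2+o(1))\,\sigma\sqrt{\Phi\log(1/\sigma)}$. Then we show that in dimension three and higher the order is exactly $\sigma$. In contrast, the modification required by the exponential and asymptotic control guidance-barrier conditions stays bounded away from zero. Finally, we evaluate the constants on an example.

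## I. Introduction

Controllers designed for performance often violate safety requirements. A standard remedy is to change them as little as possible subject to a barrier inequality [1], [2]. Xue [16] formulated this idea for reach-avoid specifications. For a stochastic system with safe set $\mathcal C=\{h>0\}$, one minimizes the $L^2(\mathcal C)$ distance to a nominal controller, subject to reaching a target safely from every state $x$ with probability at least $h(x)$. The programs in [16] replace this requirement by sufficient conditions, which are weakened in turn to lower the objective. This raises the question of how low the objective can go.

In this paper we answer the question for small noise. We consider smooth, fully actuated systems with unconstrained inputs and input noise of intensity $\sigma$. We assume that $h$ is bounded away from one outside the target and that the nominal drift has outward flux $\Phi>0$ (Assumption 1). Let $V(\sigma)$ be the optimal value over all locally Lipschitz controllers. Our contributions are the following.

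1. In the plane we prove $V(\sigma)\ge(2-o(1))\,\sigma\sqrt{\Phi\log(1/\sigma)}$. The bound concerns the controllers themselves, so no new certificate can beat it.
2. We construct planar controllers of this order. They attain the constant under Assumption 2, which holds if the nominal flow has finitely many equilibria and periodic orbits, none contained in $\partial\mathcal C$.
3. In dimension at least three we prove that $V(\sigma)$ has order exactly $\sigma$.

The two stochastic conditions of [16] require a modification bounded away from zero. In this setting they are therefore suboptimal by an unbounded factor.

### Related Work

Barrier certificates for stochastic differential equations go back to [14], and guidance-barrier functions for such equations were developed in [18]. Among later results, the closest is the converse theorem of [17]. For uniformly elliptic systems, it shows that polynomial barrier functions certify every reach-avoid threshold that is strictly met on a compact initial set. Controllers and certificates are synthesized jointly in [11]. These works address the conservatism of certificates, but do not estimate the optimal value of the problem in [16]. We know of no earlier determination of its small-noise order.

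Drift optimization under pointwise bounds is studied for eigenvalue problems in [8], [9]. We use the principle, familiar from there, that the best bounded drift is aligned with the gradient of the solution. A related dependence on dimension appears in heat transport by incompressible flows. The planar branching flows of [4] lose a logarithm, which the three-dimensional branching pipes of [10] remove. Our construction for $n\ge3$ borrows the idea of branching pipes.

We also use several classical devices: logarithmic test functions [13], the logarithmic transformation [5], the Modica–Mortola inequality [12], penalized minimum arguments [3], and Sullivan's duality argument [15]. The main new step is Lemma 1, which extracts the sharp constant from the stream function of the probability flux.

Section II states the problem and treats planar systems. Section III treats higher dimensions, and Section IV gives an example. All proofs are in the Appendix.

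We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\mathcal C)$, and $a_+=\max\{a,0\}$. The outer unit normal of a domain is $\nu$, and $\delta(x)$ is the distance from $x$ to $\partial\mathcal C$. Throughout,
$$\epsilon=\sigma^2/2,\qquad \ell=\log(1/\epsilon).$$
The letter $K$ denotes positive constants that are independent of $\epsilon$ and of the controller, and may change between occurrences.

## II. Minimal Modification for Planar Systems

### A. Preliminaries

This subsection applies to every dimension $n\ge2$. Consider the system
$$dx=\big(f(x)+g(x)u(x)\big)\,dt+\sigma g(x)\,dW,\tag{1}$$
where $x,u\in\mathbb R^n$ and $W$ is an $n$-dimensional Wiener process. Given a nominal controller $k$, a safe set $\mathcal C=\{h>0\}$ and a target set $\mathcal X_r$, put
$$F=f+gk,\qquad \Omega=\mathcal C\setminus\mathcal X_r,\qquad \Phi=\int_{\partial\mathcal C}(F\cdot\nu)_+ .$$

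**Assumption 1.**

1. The functions $f,g,k,h$ are $C^\infty$, and $g$ is invertible on $\overline{\mathcal C}$.
2. $\mathcal C$ is bounded and connected, and $\nabla h\ne0$ on $\partial\mathcal C$.
3. $\mathcal X_r\subset\mathcal C$ is the closure of a nonempty open set with smooth boundary.
4. $h\le1$ on $\mathcal X_r$, and $p_*:=\max_{\overline\Omega}h<1$.
5. $\Phi>0$.

The generator of (1) is
$$\mathcal L_uv=\epsilon\operatorname{tr}(gg^\top\nabla^2v)+\big(F+g(u-k)\big)\cdot\nabla v .$$
For a locally Lipschitz $u$, let $P_u(x)$ be the probability of reaching $\mathcal X_r$ before $\partial\mathcal C$ from $x$. It equals $1$ on $\mathcal X_r$ and $0$ on $\partial\mathcal C$. It is the unique $C^2(\overline\Omega)$ solution of $\mathcal L_uP_u=0$ with these boundary values.

**Problem 1** ([16]). A locally Lipschitz $u$ is a *reach-avoid controller* if $P_u\ge h$ on $\mathcal C$. Determine
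$$V(\sigma)=\inf\{\|u-k\|:\ u\text{ is a reach-avoid controller}\}.$$

The exponential condition of [16] is $\mathcal L_uh\ge\alpha h$ on $\overline\Omega$ for some $\alpha>0$. The asymptotic condition is $\mathcal L_uh\ge0$ and $\mathcal L_uw\ge h$ on $\overline\Omega$ for some $w$. Let $V_{\rm gb}(\sigma)$ be the infimum of $\|u-k\|$ over controllers satisfying either condition, with $\inf\emptyset=\infty$.

**Proposition 1.** *Under Assumption 1, $\liminf_{\sigma\to0}V_{\rm gb}(\sigma)\ge V_0>0$, where*
$$V_0^2=\int_{\Omega\cap\{F\cdot\nabla h<0\}}\frac{(F\cdot\nabla h)^2}{|g^\top\nabla h|^2}\,dx .$$

### B. The Optimal Value

The next assumption is needed only to attain the exact constant.

**Assumption 2.** There is a finite, possibly empty, set $\mathcal Z\subset\mathcal C$ that meets the closure of every forward orbit of $\dot x=F(x)$ contained in $\overline\Omega$.

By the Poincaré–Bendixson theorem, this holds in the plane if $\overline\Omega$ contains finitely many equilibria and periodic orbits of $F$, none contained in $\partial\mathcal C$.

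**Theorem 1.** *Let $n=2$ and let Assumption 1 hold. Then*
$$2\sqrt\Phi\le\liminf_{\sigma\to0}\frac{V(\sigma)}{\sigma\sqrt{\log(1/\sigma)}}\le\limsup_{\sigma\to0}\frac{V(\sigma)}{\sigma\sqrt{\log(1/\sigma)}}<\infty .$$
*If Assumption 2 also holds, the limit exists and equals $2\sqrt\Phi$.*

Equivalently, the last statement says that $V^2\sim4\Phi\epsilon\ell$. The constant depends only on $F$ and $\partial\mathcal C$. Within the assumptions, neither enlarging the target nor replacing $h$ by a small positive multiple of $h$ lowers it.

#### 1) The Lower Bound

Informally, probability carried toward $\partial\mathcal C$ must be moved across the nominal flow to a few return routes. Doing so cheaply concentrates it to a density of about $1/\epsilon$. This density must fall to order one before the boundary is reached, and each unit of decrease of its logarithm costs $4\epsilon$ per unit of nominal flux. The following lemma makes this precise in coordinates where $F$ is the first unit vector $e_1$.

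**Lemma 1.** *Fix $d>0$, $p\in(0,1]$ and $\Lambda\ge1$. Let $\eta=\ell^{-2}$ and $R=(-d,0)\times(0,\eta)$. Consider a diffusion with generator*
$$\epsilon\operatorname{div}(A\nabla\,\cdot\,)+(e_1+b)\cdot\nabla ,$$
*where, on $\overline R$, $b$ is Lipschitz and $A$ is smooth and symmetric with $\Lambda^{-1}I\le A\le\Lambda I$. Suppose that from every point of $\{-d/2\}\times(0,\eta)$ it leaves $R$ through a side other than the right side with probability at least $p$. Then, for $\epsilon<\epsilon_0$,*
$$\int_Rb^\top A^{-1}b\ \ge\ 4\epsilon\eta\,(\ell-7\log\ell-K),$$
*where $\epsilon_0$ and $K$ depend only on $d,p,\Lambda$.*

#### 2) Matching Controllers

We design only a pointwise bound $r$ on the modification, and let an elliptic equation choose its direction. Lemmas 2 and 3 hold for all $n\ge2$ under Assumption 1.

**Lemma 2.** *For every Lipschitz $r\ge0$ on $\overline{\mathcal C}$ there is a locally Lipschitz controller $u$ with $|u-k|\le r$ on $\overline{\mathcal C}$ such that $P=P_u$ satisfies*
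$$\mathcal L_kP\le0,\qquad \mathcal L_kP+r\big(|g^\top\nabla P|-\epsilon^2\big)\le0\quad\text{in }\Omega.\tag{2}$$
*Moreover, fix $D>0$ and let $\epsilon$ be sufficiently small, independently of $r$. If $P\ge p_*$ on $\mathcal C\cap\{\delta\ge D\epsilon\}$, then $u$ is a reach-avoid controller.*

For this $P$ define
$$Q_{\beta,\mu}(z)=\min_{x\in\overline{\mathcal C}}\Big[P(x)+\beta\cosh\frac{\mu|x-z|}{\epsilon}\Big].$$
This quantity is nondecreasing in $\beta$, and $P(z)\ge Q_{\beta,\mu}(z)-\beta$. Also, $Q_{\beta,\mu}(z)\ge1$ if the ball of radius $\epsilon\log(8/\beta)/\mu$ about $z$ lies in $\mathcal X_r$. The next lemma propagates lower bounds on $Q$ along a curve unless $r$ is small somewhere near it.

**Lemma 3.** *Let $\gamma:[0,1]\to\mathcal C$ and $\mu:[0,1]\to(0,\infty)$ be $C^1$, and let $\beta,\kappa\in(0,1]$. Suppose that the open ball of radius $\epsilon\log(8/\beta)/\mu(t)$ about $\gamma(t)$ lies in $\mathcal C$ for each $t$. Put $Q(t)=Q_{\beta,\mu(t)}(\gamma(t))$. Then either*
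$$Q(t)\ge\min\{1,Q(1)\}-\kappa\quad\text{for all }t\in[0,1],\tag{3}$$
*or there are $t\in[0,1)$, $s\in(0,\log(8/\beta))$ and a unit vector $\omega$ such that $x=\gamma(t)+\epsilon s\omega/\mu(t)$ lies in $\Omega$ and*
$$\beta\sinh s\,\Big(\frac{\mu's}{\mu}-\frac{\mu}{\epsilon}\,\omega\cdot\gamma'\Big)\ge\kappa,\quad\text{with equality if }t>0,\tag{4}$$
$$r(x)\Big(|g^\top\omega|-\frac{\epsilon^3}{\beta\mu\sinh s}\Big)\le\mu|g^\top\omega|^2+F\cdot\omega+\frac{\mu\operatorname{tr}(gg^\top)}{s}.\tag{5}$$
*Here $F,g$ are evaluated at $x$, and $\mu,\mu',\gamma'$ at $t$.*

In the plane, the cost of enforcing (3) is governed by the nominal flux across the curve. Integrals over curves are taken with respect to arc length.

**Lemma 4.** *Let $n=2$, let Assumption 1 hold, and fix $\kappa\in(0,1]$. Let $\gamma_\epsilon$ converge in $C^2$ to an embedded arc $\gamma$ in $\overline{\mathcal C}$ with unit normal $N$. Let $\mu>0$ be smooth and independent of $\epsilon$, with $\mu|g^\top N|^2\ge|F\cdot N|$ along $\gamma$. Suppose that $\gamma_\epsilon$ satisfies the ball condition of Lemma 3 with $\beta=\epsilon$. Then for small $\epsilon$ there is a Lipschitz $r_\gamma\ge0$ with*
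$$\int r_\gamma^2\le\Big(4\int_\gamma\mu|g^\top N|^2+o(1)\Big)\epsilon\ell$$
*such that (3) holds along $\gamma_\epsilon$ whenever $r\ge r_\gamma$.*

To prove Theorem 1, we place such arcs just inside the outflow boundary. Under Assumption 2 they can be joined to the target by arcs that almost follow nominal orbits, and so carry almost no flux.

## III. Minimal Modification in Higher Dimensions

For $n\ge3$, probability can be collected near the boundary by a tree of thin pipes whose total volume is $O(\epsilon)$. This removes the logarithm.

**Theorem 2.** *Let $n\ge3$ and let Assumption 1 hold. There is $K$ such that $\sigma/K\le V(\sigma)\le K\sigma$ for all sufficiently small $\sigma$.*

**Remark 1.** Suppose that the noise term is $\sigma\Sigma(x)\,dW$, with $\Sigma$ smooth and invertible. The change of input $v=\Sigma^{-1}g(u-k)$ gives a system of the form (1) with an equivalent norm. The orders in Theorems 1 and 2 are therefore unchanged.

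Since $|v|\le K|u-k|$ for any smooth $n\times m$ matrix $g$, lower bounds of these orders also hold for underactuated systems with such noise, and under any input constraints. The upper bounds use full actuation and unconstrained inputs. Degenerate noise, as in [16, Example 5], is not covered.

## IV. Examples

**Example 1.** We take the linear system of [16, Example 3], add input noise and remove the input bounds:
$$dx_1=(2x_1+x_2+u_1)\,dt+\sigma\,dW_1,\qquad dx_2=(3x_1+x_2+u_2)\,dt+\sigma\,dW_2 .$$
Here $h=1-|x|^2$, $\mathcal X_r=\{|x|\le0.1\}$ and $k=0$. The origin is a saddle, so no forward orbit stays in $\overline\Omega$. Both assumptions hold. The exponential condition is feasible for small $\sigma$, for instance with $u=-4x$.

On the unit circle, $F\cdot\nu=\frac32+\frac12\cos2\vartheta+2\sin2\vartheta$. With $\phi_0=\arccos(-3/\sqrt{17})$, integration gives
$$\Phi=3\phi_0+2\sqrt2,\qquad V_0^2=\frac{1-10^{-4}}4\Big(\frac{35}4\phi_0+\frac92\sqrt2\Big).$$
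Thus the conditions of [16] cost at least $V_0\approx2.61$ in the limit. The true optimum is asymptotic to $2\sqrt\Phi\,\sigma\sqrt{\log(1/\sigma)}$, where $2\sqrt\Phi\approx6.32$.

## V. Conclusion

Under Assumption 1, the least modification in stochastic reach-avoid synthesis for system (1) has order $\sigma\sqrt{\log(1/\sigma)}$ in the plane and order $\sigma$ in higher dimensions. When Assumption 2 also holds, the planar constant is $2\sqrt\Phi$. These values are the limit of what weaker certificates can achieve. We have not determined the constant for $n\ge3$, or whether Assumption 2 can be dropped.

## VI. Appendix

### The proof of Proposition 1

Both conditions imply $\mathcal L_uh\ge0$ on $\Omega$. Hence
$$|u-k|\,|g^\top\nabla h|\ge(-F\cdot\nabla h-K\epsilon)_+ ,$$
and Fatou's lemma gives the bound. On $\partial\mathcal C$ we have $\nabla h=-|\nabla h|\nu$. So $\Phi>0$ implies $F\cdot\nabla h<0$ on a nonempty open subset of $\Omega$, and $V_0>0$. ∎

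### The proof of Lemma 1

Write $(t,y)$ for the coordinates and $E=\int_Rb^\top A^{-1}b$. We may assume $E\le4\epsilon\eta\ell$. Put $\lambda=\ell-7\log\ell$, so that $\epsilon e^\lambda=\ell^{-7}\le\eta$.

*Step 1: the probability flux.* Let $\pi_L,\pi_T,\pi_B$ be the probabilities of exit through the left, top and bottom sides. They are continuous in $R$. On the line $t=-d/2$, the difference $\pi_T-\pi_B$ tends to $-1$ at the bottom and to $1$ at the top. It therefore vanishes at some $z_0=(-d/2,y_0)$.

Let $M=7/p$. Choose a smooth $m\ge0$ of mass $M\eta$, supported in a disc in $R$ centered at $z_0$. Take its radius below $\min\{\eta/\ell,d/4\}$, and so small that $M\pi_L,M\pi_T,M\pi_B$ stay within $1/3$ of their values at $z_0$.

Let $\rho_0\ge0$ be the occupation density of the diffusion started with density $m$ and killed on $\partial R$. Then
$$\operatorname{div}J^0=m,\qquad J^0=\rho_0(e_1+b)-\epsilon A\nabla\rho_0,\qquad \rho_0|_{\partial R}=0 .$$
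Since $R$ is convex and $b$ is Lipschitz, $\rho_0\in H^2(R)$ [7, Ch. 3]. By local $W^{2,q}$ estimates, $\rho_0$ is $C^1$ up to the boundary away from the corners [6, Ch. 9]. By Green's formula, $J^0\cdot\nu\ge0$ is the exit density. Its integrals over the left, top and bottom sides are $\int m\pi_L$, $\int m\pi_T$ and $\int m\pi_B$.

Define
$$\rho=1+\rho_0,\qquad \psi=\log\rho,\qquad a=\frac{\rho_0}{\rho}\,b-\epsilon A\nabla\psi,\qquad J=J^0+e_1=\rho(e_1+a).$$
Test $\operatorname{div}J=m$ against $1-1/\rho$, which vanishes on $\partial R$. Since $\int_R\partial_t\psi=0$, we obtain
$$\epsilon\int_R\nabla\psi^\top A\nabla\psi\le M\eta+\int_R\frac{\rho_0}\rho\,b\cdot\nabla\psi .$$
Young's inequality gives $\epsilon^2\int\nabla\psi^\top A\nabla\psi\le2M\epsilon\eta+E$. Thus $q:=|a|^2+\epsilon^2|\nabla\psi|^2$ satisfies
$$\int_Rq\le K\epsilon\eta\ell.\tag{6}$$

*Step 2: good cells.* Divide $(0,\eta)$ into equal intervals, called cells, of length between $\epsilon$ and $2\epsilon$. For fixed $t$, call a cell $I$ *bad* if $\int_Iq(t,y)\,dy\ge\epsilon/8$, and *good* otherwise. By (6), the number $B(t)$ of bad cells satisfies
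$$\int_{-d}^0B(t)\,dt\le K\eta\ell=K/\ell.\tag{7}$$
On a good cell, Cauchy–Schwarz gives $\operatorname{osc}_I\psi\le1/2$ and $\int_I|a|\le|I|/\sqrt8$. As $e^{1/2}/\sqrt8<0.6$, we have $\int_I\rho|a|\le0.6\int_I\rho$. Therefore
$$\int_IJ_1\,dy\ge0.4\int_I\rho\,dy,\qquad \int_I|J_1|\,dy\le1.6\int_I\rho\,dy.\tag{8}$$

*Step 3: mass must leave through the top and the bottom.* By (7), for small $\epsilon$ some $t_1\in(-d,-3d/4)$ has $B(t_1)=0$. Use (8) on this line, and apply the divergence theorem to $J^0$ on the part of $R$ to its left. This gives
$$0<\int_0^\eta J_1(t_1,y)\,dy\le\eta-\int m\pi_L .$$
Hence $M\pi_L(z_0)<4/3$. Since $M(\pi_L+\pi_T+\pi_B)(z_0)\ge7$, we get $M\pi_T(z_0)=M\pi_B(z_0)\ge17/6$. The outward flux through each of the top and bottom sides is therefore at least $2\eta$.

We will prove
$$\int_{R\cap\{y>y_0\}}b^\top A^{-1}b\ge4\epsilon\big(\lambda(\eta-y_0)-K\eta\big).\tag{9}$$
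Reflection in $y$ gives the same bound below $y_0$, with $y_0$ in place of $\eta-y_0$. The sum of the two bounds is the lemma. We may assume $\eta-y_0>3\eta/\ell$, since otherwise (9) is trivial.

On $R^+=(-d,0)\times(y_0+\eta/\ell,\eta)$ we have $\operatorname{div}J=0$. Let $S$ be the stream function defined by
$$\partial_yS=J_1,\qquad \partial_tS=-J_2,\qquad S(0,\eta)=0 .$$
It belongs to $H^2(R^+)$, so it is continuous on $\overline{R^+}$. The flux through the top gives $S(-d,\eta)\ge2\eta$. Also, $J_1\ge1$ on the right side and $J_1\le1$ on the left side. Consequently
$$S\le0\text{ on the right side of }R^+,\qquad S\ge\eta\text{ on its left side}.\tag{10}$$

*Step 4: little sideways transport occurs at low density.* Let
$$\mathcal D=\{z\in R^+:\ 0\le S(z)\le\eta,\ \psi(z)\le\lambda\}.$$
We first show $\int_{\mathcal D}\rho\le K\eta$. Fix $t$, and let $\mathcal D_t$ be the section of $\mathcal D$ at $t$. Count the cell cut by the lower edge of $R^+$ as bad. Any single cell contributes at most $2\epsilon e^\lambda\le2\eta$ to $\int_{\mathcal D_t}\rho\,dy$.

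Consider a maximal run of consecutive good cells that meets $\mathcal D_t$. Choose points $y'\le y''$ of $\mathcal D_t$ in the first and last cells of the run that meet it. On these two cells $\rho\le e^{\lambda+1/2}$. By (8),
$$\eta\ge S(t,y'')-S(t,y')\ge0.4\sum_I\int_I\rho\,dy-K\eta,$$
where the sum is over the cells strictly between them. The run therefore contributes at most $K\eta$.

There are at most $B(t)+2$ runs, so $\int_{\mathcal D_t}\rho\,dy\le K(B(t)+1)\eta$. Integrating and using (7) proves $\int_{\mathcal D}\rho\le K\eta$. Now (6) yields
$$\int_{\mathcal D}|\partial_tS|=\int_{\mathcal D}\rho|a_2|\le\Big(\int_{\mathcal D}\rho\Big)^{1/2}\Big(e^\lambda\int_Rq\Big)^{1/2}\le K\eta\ell^{-3}.\tag{11}$$

*Step 5: the cost of lowering the density.* Fix a smooth $G_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set
$$G=G_0(S/\eta),\qquad T=\min\{\psi,\lambda\},\qquad \varphi=(1/\rho-e^{-\lambda})_+ .$$
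Then $J\cdot\nabla G=0$, $\nabla\varphi=-\nabla T/\rho$ and $0\le\rho\varphi\le1$. Choose a cutoff $\chi(y)\in[0,1]$, compactly supported in $(y_0+\eta/\ell,\eta)$, with
$$|\chi'|\le2\ell/\eta,\qquad \int\chi\,dy\ge\eta-y_0-3\eta/\ell .$$
In $R^+$ we have
$$\operatorname{div}(\chi\varphi GJ)=-\chi G\,(e_1+a)\cdot\nabla T+\chi'G\rho\varphi\,a_2 .$$
By (10), the only boundary flux of $\chi\varphi GJ$ is through the right side, and it is at most $(M+1)\eta$. By (6), the integral of the last term is $O(\sqrt\epsilon\,\ell^{3/2})=O(\eta)$. Hence
$$\int_{R^+}\chi G\,a\cdot\nabla T\ge-\int_{R^+}\chi G\,\partial_tT-K\eta=\int_{R^+}\chi T\,\partial_tG-K\eta,$$
where we used that $T=0$ on the vertical sides.

By (10), $\partial_tG$ has integral $1$ on each horizontal line. The function $(\lambda-T)\partial_tG$ vanishes outside $\mathcal D$. So (11) gives
$$\int_{R^+}\chi T\,\partial_tG\ge\lambda\int\chi\,dy-\frac{K\lambda}\eta\int_{\mathcal D}|\partial_tS|\ge\lambda(\eta-y_0)-K\eta .$$
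Finally, apply $4\langle v,w\rangle\le\langle v+w,v+w\rangle$ in the inner product given by $A^{-1}$:
$$4\epsilon\,a\cdot\nabla\psi\le(a+\epsilon A\nabla\psi)^\top A^{-1}(a+\epsilon A\nabla\psi)\le b^\top A^{-1}b .$$
Almost everywhere $\nabla T$ equals $\nabla\psi$ or $0$, and $0\le\chi G\le1$. Thus $4\epsilon\chi G\,a\cdot\nabla T\le b^\top A^{-1}b$, and (9) follows. ∎

### The proof of Lemma 2

For $v\in C^1(\overline\Omega)$ put
$$u_v=k+r\,\frac{g^\top\nabla v}{|g^\top\nabla v|+\epsilon^2}.$$
Fix $q>n$. The equation $\mathcal L_{u_v}P=0$, with data $0$ on $\partial\mathcal C$ and $1$ on $\partial\mathcal X_r$, has a unique solution in $W^{2,q}(\Omega)$. Its norm is bounded independently of $v$, because $|u_v-k|\le r$ and $0\le P\le1$ [6, Ch. 9].

The map $v\mapsto P$ therefore has relatively compact range in $C^1(\overline\Omega)$, and it is continuous by uniqueness. Schauder's theorem gives a fixed point $P$. The corresponding drift is Hölder continuous, so $P\in C^2(\overline\Omega)$ [6, Theorem 6.14].

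The fraction defining $u_P$ is then Lipschitz. Extend it to a Lipschitz map from $\mathbb R^n$ into the closed unit ball, and extend $r$ as well. This defines a controller $u$ with $P_u=P$. The inequalities (2) follow from
$$-\mathcal L_kP=r\,\frac{|g^\top\nabla P|^2}{|g^\top\nabla P|+\epsilon^2}\ge r\big(|g^\top\nabla P|-\epsilon^2\big)_+ .$$

For the last assertion, consider on the strip $\{0<\delta<D\epsilon\}$ the function
$$v=p_*\,\frac{e^{L\delta/\epsilon}-1}{e^{LD}-1}.$$
For a large fixed $L$ and small $\epsilon$, we have $\mathcal L_kv\ge0$. Also $v\le P$ on the boundary of the strip. By comparison, $P\ge v\ge\delta/(K\epsilon)$ there. Since $h\le K\delta$, we get $P\ge h$ on the strip for small $\epsilon$. On the rest of $\Omega$ we have $P\ge p_*\ge h$, and on $\mathcal X_r$ we have $P=1\ge h$. ∎

### The proof of Lemma 3

Let $\Psi(x,t)=\beta\cosh(\mu(t)|x-\gamma(t)|/\epsilon)$, and let $(x,t)$ minimize $P(x)+\Psi(x,t)-\kappa t$ on $\overline{\mathcal C}\times[0,1]$. If $t=1$ or $x\in\mathcal X_r$, the minimum is at least $\min\{1,Q(1)\}-\kappa$. This gives (3).

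Otherwise, put $s=\mu(t)|x-\gamma(t)|/\epsilon$. Comparison with the point $(\gamma(1),1)$ gives $\Psi(x,t)\le2$. Hence $s<\log(8/\beta)$, and so $x\in\Omega$. Minimality in $t$ gives $\partial_t\Psi\ge\kappa$, with equality if $t>0$. This forces $s>0$. With $\omega=(x-\gamma(t))/|x-\gamma(t)|$, it is (4).

Minimality in $x$ gives $\nabla P=-\nabla\Psi$ and $\mathcal L_k(P+\Psi)\ge0$. By (2),
$$r\big(|g^\top\nabla\Psi|-\epsilon^2\big)\le\mathcal L_k\Psi .$$
The derivatives of $\Psi$ are
$$\nabla\Psi=\frac{\beta\mu}\epsilon\sinh s\;\omega,\qquad \nabla^2\Psi=\frac{\beta\mu^2}{\epsilon^2}\Big[\cosh s\;\omega\omega^\top+\frac{\sinh s}s\,(I-\omega\omega^\top)\Big].$$
Dividing by $\beta\mu\sinh s/\epsilon$ and using $\coth s\le1+1/s$ gives (5). ∎

### The proof of Lemma 4

Constants may depend on the arcs, $\mu$ and $\kappa$. Use normal coordinates $x=\gamma_\epsilon(\tau)+\zeta N(\tau)$, where $N$ now denotes the normal of $\gamma_\epsilon$. On the tube $|\zeta|\le\epsilon(\ell+3)/\mu(\tau)$, define
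$$\tilde r(x)=\frac{\big|\,\mu|g^\top N|^2+\operatorname{sgn}(\zeta)\,F\cdot N\,\big|}{|g^\top N|}+\frac{K_1}{1+|\zeta|/\epsilon},$$
where the first term is evaluated at $\gamma_\epsilon(\tau)$. Put $\tilde r=0$ elsewhere. Then add $K_1$ on the discs of radius $\epsilon^{2/3}$ about the two endpoints. The constant $K_1$ is chosen below.

The square of the first term, integrated in $\zeta$, is
$$\frac{\epsilon(\ell+3)}\mu\cdot\frac{2\mu^2|g^\top N|^4+2(F\cdot N)^2}{|g^\top N|^2}\le\big(4\mu|g^\top N|^2+o(1)\big)\epsilon\ell .$$
The area element is $1+O(\epsilon\ell)$ times $d\zeta$ times arc length. The other terms contribute $O(\epsilon\log\ell)$ to $\int\tilde r^2$. The function $\tilde r$ is bounded, compactly supported and continuous off finitely many curves. It therefore has a Lipschitz majorant $r_\gamma$ with $\int r_\gamma^2\le\int\tilde r^2+\epsilon$. This proves the integral bound.

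Suppose that $r\ge r_\gamma$ and that (3) fails. Take $t,s,\omega,x$ from Lemma 3. With $\beta=\epsilon$, (4) reads
$$\sinh s\,\big(\epsilon s\mu'/\mu-\mu\,\omega\cdot\gamma_\epsilon'\big)\ge\kappa .$$
The bracket is bounded, so $s\ge1/K$. Then (5) gives $r(x)\le K$, with $K$ independent of $K_1$. For large $K_1$, the point $x$ is therefore outside the two discs.

Since $|x-\gamma_\epsilon(t)|\le K\epsilon\ell$, it follows that $t>0$. It also follows that $x$ has normal coordinates $(\tau,\zeta)$, with $|\tau-t|\le K\epsilon\ell$ and $|\zeta|\le\epsilon s/\mu(t)$. As $\log8<3$, the point $x$ lies in the tube.

Equality in (4) gives
$$|\omega\cdot\gamma_\epsilon'(t)|\le K\big(1/\sinh s+\epsilon s\big)\le K/s .$$
Moreover, $\zeta=(x-\gamma_\epsilon(t))\cdot N(t)+O(\epsilon^2\ell^2)$. So $\zeta$ has the sign of $\omega\cdot N(t)$ once $s$ exceeds a fixed constant. Hence
$$\omega=\operatorname{sgn}(\zeta)N(\tau)+O(1/s),$$
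an estimate that is trivial for bounded $s$. Substituting in (5), and using $1/s\le K/(1+|\zeta|/\epsilon)$, we obtain
$$r(x)\le\frac{\mu|g^\top N|^2+\operatorname{sgn}(\zeta)\,F\cdot N}{|g^\top N|}+\frac K{1+|\zeta|/\epsilon}.$$
Again $K$ is independent of $K_1$. For $K_1>K$ this contradicts $r\ge\tilde r$. ∎

### The proof of Theorem 1

*The lower bound.* Take finitely many disjoint compact arcs of $\partial\mathcal C$ on which $F\cdot\nu>0$, with total flux $\Phi'$ as close to $\Phi$ as we wish. Parametrize each arc by $\xi(y)$ with $|\xi'|\,F\cdot\nu=1$. The parameter intervals then have total length $\Phi'$.

Let $\Theta(t,y)$ be the time-$t$ flow of $F$ from $\xi(y)$, for $-d\le t\le0$. For small $d$, these maps are diffeomorphisms onto disjoint subsets of $\overline{\mathcal C}\setminus\mathcal X_r$. They send $\{t<0\}$ into $\mathcal C$, and $|\det D\Theta|\ge1-Kd$ with $K$ independent of $d$.

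In these coordinates the generator has the form in Lemma 1, with
$$\hat g=(D\Theta)^{-1}g,\qquad A=\hat g\hat g^\top,\qquad b=\hat g\,(u-k)+\epsilon c .$$
Here $c$ is smooth and independent of $u$ and $\epsilon$. In particular, $b^\top A^{-1}b\le(|u-k|+K\epsilon)^2$.

Let $p>0$ be the minimum of $h$ on the images of $\{t=-d/2\}$. The coordinate rectangles contain $\Phi'/\eta-O(1)$ disjoint translates of $R$. A path that reaches the target safely cannot first leave such a translate through its right side. So every reach-avoid controller satisfies the hypothesis of Lemma 1 in each of them. Summing gives, uniformly over these controllers,
$$(1-Kd)^{-1/2}\|u-k\|+K\epsilon\ge\big((4\Phi'-o(1))\,\epsilon\ell\big)^{1/2}.$$
Let $\epsilon\to0$, then $d\to0$, and then $\Phi'\to\Phi$. We obtain $\liminf V^2/(\epsilon\ell)\ge4\Phi$. Since $\epsilon\ell\sim\sigma^2\log(1/\sigma)$, this is the stated bound.

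*The upper bound under Assumption 2.* Fix $\alpha>0$ and put $\kappa=(1-p_*)/4$. Call $\int_\gamma|F\cdot N|$ the *flux* of a piecewise smooth curve $\gamma$.

*Step 1: a network of small flux.* Choose a finite union $\Gamma$ of closed arcs of $\partial\mathcal C$ that contains $\{F\cdot\nu\ge0\}$ in its relative interior and has flux less than $\Phi+\alpha$. Define the *nodes* to be the components of $\Gamma$, the points of $\mathcal Z$, and the set $\mathcal X_r$.

Let $d_F(x,x')$ be the infimum of the flux over paths from $x$ to $x'$ in $\overline{\mathcal C}$. This is a continuous pseudometric that vanishes along nominal orbits. The orbit from a point of $\Omega$ either reaches $\mathcal X_r$, or first meets $\partial\mathcal C$ in $\Gamma$, or comes arbitrarily close to $\mathcal Z$. Thus the finitely many closed sets $\{d_F(\cdot,\text{node})=0\}$ cover $\overline{\mathcal C}$.

Since $\overline{\mathcal C}$ is connected, the intersection graph of these sets is connected. Adjacent nodes are at $d_F$-distance zero. Using a spanning tree, we can therefore link all nodes by finitely many paths of total flux less than $\alpha$.

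Push these paths slightly inward, approximate them by polygons, and add short end segments. These operations change the flux arbitrarily little. So we may assume that:

- the paths are polygonal and lie in $\mathcal C$, except for endpoints on $\Gamma$;
- they meet $\Gamma$ along the normal;
- those ending at the node $\mathcal X_r$ end in its interior.

Around each point of $\mathcal Z$ take a small closed disc in $\mathcal C$, and add its circle and one radius to the network. Choose the discs so that the added flux is less than $\alpha$.

Cut the network, including $\Gamma$, into finitely many smooth embedded arcs. Do this so that each arc is linked to an interior point of $\mathcal X_r$ by a chain of arcs sharing endpoints. Orient each arc toward the target along a shortest such chain.

Fix $\mu_0$ with $\mu_0|g^\top\omega|^2>|F|$ on $\overline{\mathcal C}$ for all unit vectors $\omega$. On each arc choose a smooth $\mu>0$, equal to $\mu_0$ near both ends, such that
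$$\mu|g^\top N|^2\ge|F\cdot N|,\qquad \sum_\gamma\int_\gamma\mu|g^\top N|^2\le\Phi+4\alpha .$$

*Step 2: the controller.* Put $\ell_1=\log(8/\epsilon)$. Move each $\xi\in\Gamma$ to $\xi-\epsilon\ell_1\nu(\xi)/\mu(\xi)$, and shorten the attached normal segments accordingly. For small $\epsilon$, the resulting arcs satisfy the hypotheses of Lemma 4.

Apply that lemma with $\kappa$ divided by the number of arcs. Let $r=\max_\gamma r_\gamma$, and take $u$ and $P$ from Lemma 2. Then
$$\|u-k\|^2\le\big(4\Phi+16\alpha+o(1)\big)\epsilon\ell.\tag{12}$$
Chaining (3) from the target gives $Q\ge1-\kappa$ along every arc. Hence $P\ge1-\kappa-\epsilon$ on the arcs. By the minimum principle, the same bound holds in the discs.

Let $\mathcal W$ be the closed layer between $\Gamma$ and its shifted copy. The definition of $Q$ gives
$$P\ge1-\kappa-\epsilon\cosh(\ell_1-\mu\delta/\epsilon)\ge1-\kappa-8e^{-\mu\delta/\epsilon}\quad\text{on }\mathcal W.\tag{13}$$

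*Step 3: the remaining states.* Let $\mathcal K$ be $\overline\Omega$ with the open discs removed. By Assumption 2, it contains no forward orbit.

There is a smooth $w$ with $F\cdot\nabla w>0$ on $\mathcal K$, by the following argument from [15]. Otherwise, the Hahn–Banach theorem gives a probability measure on $\mathcal K$ that annihilates $F\cdot\nabla w$ for every smooth $w$. Applying this to $w$ composed with the flow shows that the measure is invariant. Its support then contains a forward orbit, which is impossible. We normalize $w$ so that $0\le w\le1$ on $\mathcal K$.

On $\overline{\partial\mathcal C\setminus\Gamma}$ we have $F\cdot\nabla\delta>0$. Choose a smooth cutoff $\chi\in[0,1]$ equal to $1$ near this set, and supported where $\delta$ is smooth and $F\cdot\nabla\delta\ge c_1>0$. Choose $\theta\in(0,\min\mu]$ with $\theta|g^\top\nabla\delta|^2\le c_1/2$ on the support. The function $Y=8\chi e^{-\theta\delta/\epsilon}$ satisfies
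$$\mathcal L_kY\le8e^{-\theta\delta/\epsilon}\Big(K-\frac{c_1\theta\chi}{2\epsilon}\Big).$$

Let $\Omega'$ be $\Omega$ with $\mathcal W$ and the closed discs removed. For small $\epsilon$, every point of $\Omega'$ has either $\chi=1$ or $\delta\ge\epsilon\ell_1/\max\mu$. Hence $\mathcal L_kY\le o(1)$ uniformly on $\Omega'$. For small $\epsilon$ it follows that
$$\mathcal L_k(P+Y-\kappa w)<0\quad\text{on }\Omega'.$$
So $P+Y-\kappa w$ attains its minimum on $\partial\Omega'$. This boundary has three kinds of points:

- On $\partial\mathcal X_r$, the circles and the shifted arcs, $P\ge1-\kappa-\epsilon$.
- On the normal segments at the ends of $\mathcal W$, we have $\chi=1$, and (13) gives $P+Y\ge1-\kappa$.
- On $\overline{\partial\mathcal C\setminus\Gamma}$, $Y=8$.

Together with the bounds on $\mathcal W$ and the discs, this gives, for small $\epsilon$,
$$P\ge1-3\kappa-8e^{-\theta\delta/\epsilon}\quad\text{on }\mathcal C .$$
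With $D=\theta^{-1}\log(8/\kappa)$, we have $P\ge1-4\kappa=p_*$ where $\delta\ge D\epsilon$. By Lemma 2, $u$ is a reach-avoid controller. Letting $\epsilon\to0$ and then $\alpha\to0$ in (12) gives $\limsup V^2/(\epsilon\ell)\le4\Phi$.

*The upper bound without Assumption 2.* Take $\Gamma=\partial\mathcal C$. Join each of its components to the interior of the target by a fixed polygonal path in $\mathcal C$ that starts along the normal. Step 2 then gives $\|u-k\|^2\le K\epsilon\ell$, the bound (13), and $P\ge1-\kappa-\epsilon$ on the whole shifted boundary. The minimum principle extends the last bound to $\mathcal C\setminus\mathcal W$. Lemma 2 applies as before. ∎

### The proof of Theorem 2

*The lower bound.* Let $u$ be a reach-avoid controller, and put $v=-\log(1-P_u/2)$. Then $h/2\le v\le\log2$ in $\Omega$, $v=0$ on $\partial\mathcal C$, and $\mathcal L_uv=\epsilon|g^\top\nabla v|^2$. Hence
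$$-\mathcal L_kv=(u-k)\cdot g^\top\nabla v-\epsilon|g^\top\nabla v|^2\le\frac{|u-k|^2}{4\epsilon}.\tag{14}$$

Take a small flow box of $F$ that avoids $\mathcal X_r$ and ends on a part of $\partial\mathcal C$ where $F\cdot\nu>0$. Let $m\ge0$ be smooth, nonzero and compactly supported in its interior. Solve $\operatorname{div}(\zeta F)=m$ along orbits, with $\zeta=0$ at the upstream end. Extended by zero, $\zeta$ is smooth and nonnegative on $\overline\Omega$.

Multiply (14) by $\zeta$ and move all derivatives off $v$ by integration by parts. The only boundary term is $-\epsilon\int_{\partial\mathcal C}\zeta\,\nu^\top gg^\top\nabla v$. It is nonnegative, because $\nabla v$ is a nonpositive multiple of $\nu$ on $\partial\mathcal C$. Therefore
$$\frac{\max\zeta}{4\epsilon}\,\|u-k\|^2\ge\int mv-K\epsilon\ge\frac12\int mh-K\epsilon .$$
This proves $V\ge\sigma/K$ for small $\sigma$.

*The upper bound.* Put $\kappa=(1-p_*)/3$, $D=2\log(8/\kappa)$ and $d_j=2^jD\epsilon$. Fix $d_*>0$ such that $\overline{\mathcal C}\cap\{\delta\le2d_*\}$ is a smooth collar of $\partial\mathcal C$ disjoint from $\mathcal X_r$. Let $j_*$ be the last index with $d_{j_*}\le d_*$, and let $\Sigma_j=\mathcal C\cap\{\delta=d_j\}$.

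Put $\mathcal N_0=\Sigma_0$. For $1\le j\le j_*$, choose a $(d_j/4)$-net $\mathcal N_j\subset\Sigma_j$ with at most $Kd_j^{1-n}$ points.

For $j<j_*$, join each $z\in\mathcal N_j$ by a segment to a point $z^+\in\mathcal N_{j+1}$ within $d_j/2$ of the normal projection of $z$ onto $\Sigma_{j+1}$. This segment has length at most $2d_j$ and stays at distance at least $d_j/2$ from $\partial\mathcal C$. Join the boundedly many points of $\mathcal N_{j_*}$ to a fixed interior point of $\mathcal X_r$, using $C^1$ curves of bounded speed in a fixed compact subset of $\mathcal C$. Each curve of level $j$, parametrized on $[0,1]$, then has $|\gamma'|\le Kd_j$.

On level $j$, apply Lemma 3 with
$$\mu=1,\qquad \beta_j=\kappa4^{-j},\qquad \kappa_j=\kappa2^{-j}.$$
The balls have radius $R_j=\epsilon\log(8/\beta_j)\le d_j/2$, and $R_{j_*}=O(\epsilon\ell)$. So they lie in $\mathcal C$ for small $\epsilon$.

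If (3) fails, then (4) gives
$$\sinh s\ge\frac{\kappa_j\epsilon}{K\beta_jd_j}\ge\frac1K .$$
Since $\beta_j\ge\epsilon^2/K$, (5) then gives $r(x)\le K_0$ for small $\epsilon$, with $K_0$ independent of $j$ and $\epsilon$.

Let $r=K_0+1$ on the union over $j$ of the $R_j$-neighborhoods of the curves of level $j$. Let $r$ decrease linearly to zero within a further distance $\epsilon$. Take $u$ and $P$ from Lemma 2. Then (3) holds on every curve.

At the top level this gives $Q_{\beta_{j_*},1}\ge1-\kappa_{j_*}$ on $\mathcal N_{j_*}$. For $j<j_*$ and $z\in\mathcal N_j$, monotonicity in $\beta$ gives
$$Q_{\beta_j,1}(z)\ge\min\{1,Q_{\beta_{j+1},1}(z^+)\}-\kappa_j .$$
Summing the losses, we get $P\ge1-2\kappa-\beta_0=p_*$ on $\Sigma_0$. The minimum principle extends this bound to $\{\delta\ge D\epsilon\}$. By Lemma 2, $u$ is a reach-avoid controller.

It remains to bound the support of $r$. Level zero lies in a collar of width $O(\epsilon)$. Each level $j\ge1$ has volume at most $Kd_j^{1-n}\cdot d_j\cdot((j+1)\epsilon)^{n-1}$. Hence
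$$\|u-k\|^2\le K\epsilon\sum_{j\ge0}(j+1)^{n-1}2^{-j(n-2)}\le K\epsilon ,$$
where the series converges because $n\ge3$. ∎
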